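# Learning to Rank without a Hypothesis Class: The Optimal Rate for Known Ordinal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking problems are usually made learnable by restricting the scoring functions until uniform convergence holds. We show that no restriction is needed when the cost is *ordinal*: a known, bounded function of a fixed number $r$ of i.i.d. instances and of the relative order of their scores. For every such cost, a randomized algorithm competes with all measurable scoring functions at the distribution-free rate $O(n^{-1/2})$, with a constant depending only on $r$. The minimal empirical risk estimates the minimal expected risk at the same rate. Both rates are optimal in the worst case, and they hold even for costs where no class with uniform convergence approximates the optimum. In particular, $\Theta(\epsilon^{-2})$ sampled vertices are necessary and sufficient to estimate the minimum feedback arc set of a large $N$-vertex digraph within $\epsilon N^2$ from an induced subgraph. The main tool is a Rademacher bound, free of logarithmic factors, for maxima of bounded linear functionals along bounded curves of bounded $L_1$ length.

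## 1 Introduction

For binary classification, learnability and uniform convergence coincide, whereas general learning problems can be learnable without uniform convergence [Shalev-Shwartz *et al.*, 2010]. Gao and Zhou [2013] asked where ranking belongs. They proved that a bipartite ranking problem is learnable exactly when it has a stable asymptotic empirical risk minimizer, and observed that uniform convergence is unnecessary. Their separating example, which they call trivial, adds one function that beats all others on every pair. This leaves open which natural ranking problems are learnable beyond uniform convergence, and how fast.

Consider a judge who can compare any two documents, and whose preferences may contain cycles. After seeing $n$ random documents, we must fix a rule that gives each future document a score, so that the scores agree with the judge as often as possible. This is the ordering problem of Cohen *et al.* [1999], posed for a population rather than a given list. Ideally we would compete with *every* scoring function. That class has no capacity bound, and an empirical risk minimizer says nothing about unseen documents.

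In this paper, we show that this goal is attainable at the rate of estimating a single mean. The results apply to any known cost in $[0,1]$ that depends on $r$ independent instances and on the order of their scores, with $r$ fixed.

- **Learnability.** A randomized algorithm has expected excess risk at most $C_r/\sqrt n$ against all measurable scoring functions, under every distribution. The empirical optimum is within $C_r/\sqrt n$ of the true optimum in expectation. Neither rate can be improved in the worst case (Theorem 3).
- **Extension.** Any ordering of the sample, however much it was fitted to the sample, can be turned into a scoring function using $n$ more instances. In expectation, its risk exceeds the training risk of that ordering by at most $C_r/\sqrt n$ (Theorem 2).
- **Failure of uniform convergence.** For one pairwise preference loss, every class that approximates the optimum under all distributions violates uniform convergence (Example 1).

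What does converge uniformly is the cost of inserting one instance at its best position in a given ordering. An ordering has an unbounded number of positions, and the main difficulty is to pay nothing for this number (Theorem 1).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 studies uniform convergence, Section 5 gives the algorithm and the optimal rate, and Section 6 concludes.

## 2 Related Work

Generalization in ranking has been analyzed through the capacity of the function class [Agarwal and Roth, 2005; Clémençon *et al.*, 2008] and through stability [Agarwal and Niyogi, 2009; Gao and Zhou, 2013]. Uniform laws for product distributions are characterized by the VC dimensions of slices [Coregliano and Malliaris, 2024; Holzman *et al.*, 2026]. The problems considered here need not obey such laws. Ordering a *given* finite set by pairwise preferences is the feedback arc set problem, which has approximation schemes on dense inputs and on tournaments [Frieze and Kannan, 1999; Arora *et al.*, 2002; Kenyon-Mathieu and Schudy, 2007].

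The closest results concern sampling for dense constraint satisfaction. Goldreich *et al.* [1998] showed that a small sample determines an almost maximum cut of the whole graph. The number of vertices needed to estimate its value was reduced to about $\epsilon^{-4}$ [Alon *et al.*, 2003; Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008]. The optimal order $\epsilon^{-2}$ was recently obtained for maximum cut [Bender and Krauthgamer, 2026; He, 2026] and for fixed arity and constant alphabet size [Bei and Wu, 2026]. Bender and Krauthgamer also recover a cut from the sample solution. Bounds for general alphabets grow with the number of labels [Barak *et al.*, 2011]. Rounding an ordering to accuracy $\epsilon$ takes about $1/\epsilon$ labels, so these statements do not give $O(\epsilon^{-2})$ for orderings. We are not aware of an earlier proof of that bound, even for feedback arc set.

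Vector contraction inequalities can treat a maximum over positions, but they lose factors depending on the number of positions or on $n$ [Maurer, 2016; Foster and Rakhlin, 2019]. Our proof uses chaining by mutual information [Asadi *et al.*, 2018], Maurey's sampling method [Pisier, 1981] and the median of means. The idea of sharing a square-summable budget among scales comes from chaining on ellipsoids and convex bodies [Talagrand, 2014; van Handel, 2018]. The analysis of our algorithm adapts the fictitious-cut argument of Mathieu and Schudy [2008].

## 3 Background

Let $\mathcal X$ be a standard Borel space, identified with a Borel subset of $\mathbb R$, and let $\mathcal D$ be an unknown distribution on it. Fix $r\ge2$. The *pattern* $\operatorname{pat}(a)$ of $a\in\mathbb R^r$ is the array of signs of the differences $a_i-a_j$, so it also records ties. Let $\mathcal T$ be the finite set of patterns.

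**Definition 1** *An ordinal cost of arity $r$ has the form*
$$c(h,x_1,\dots,x_r)=\varphi\big(x_1,\dots,x_r;\operatorname{pat}(h(x_1),\dots,h(x_r))\big),$$
*where $\varphi:\mathcal X^r\times\mathcal T\to[0,1]$ is measurable and known to the learner.*

The basic case is the *preference loss* of an asymmetric, possibly cyclic relation $\succ$:
$$c(h,x,x')=I[x\succ x']\big(I[h(x)<h(x')]+I[h(x)=h(x')]/2\big).\tag{1}$$
Weighted preferences, betweenness constraints and order-based costs of lists of length $r$ are also ordinal.

For a measurable $h:\mathcal X\to\mathbb R$, let $R(h)$ be the expected cost on $r$ independent draws from $\mathcal D$. For a sample $S=(x_1,\dots,x_n)\sim\mathcal D^n$, let $\hat R(h,S)$ be the average cost over all $n^r$ tuples from $S$. Put
$$R^*=\inf_h R(h),\qquad \hat R^*(S)=\min_h\hat R(h,S),$$
where $h$ ranges over **all** measurable functions. Algorithms may be randomized, and expectations include their randomness.

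We write $C$ for absolute constants and $C_r$ for constants depending only on $r$; both may change between occurrences. We assume $n\ge2$ and set $L=\lceil\log_2n\rceil$. The vector $\sigma$ is uniform on $\{-1,1\}^n$.

We use the following standard facts about entropy and mutual information MI.

- An integer variable $U$ has entropy at most $C\ln(2+E|U|)$.
- For every distribution $Q$, $\operatorname{MI}(U;Y)\le E\operatorname{KL}(P_{Y|U}\|Q)$.
- If $Y_1,\dots,Y_k$ are independent given $U$, then $\operatorname{MI}(U;Y_1,\dots,Y_k)\le\sum_j\operatorname{MI}(U;Y_j)$.

Finally, if $d\in\mathbb R^n$ is a square-integrable function of $Y$, then
$$E[\sigma\cdot d]\le\sqrt{2\operatorname{MI}(\sigma;Y)\,E|d|^2}.\tag{2}$$
To see this, apply the Donsker–Varadhan inequality to $\lambda\sigma\cdot d-\lambda^2|d|^2/2$ and optimize over $\lambda>0$.

## 4 Uniform Convergence and Insertion Costs

Section 4.1 shows that uniform convergence of the ranking cost cannot give our results. Sections 4.2 and 4.3 prove the inequality that replaces it.

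### 4.1 Failure of Ranking Uniform Convergence

**Example 1** *There is a preference loss on a countable space with the following property. If a class $\mathcal H$ satisfies $\inf_{h\in\mathcal H}R(h)<R^*+1/500$ under every distribution, then for every $n$,*
$$\sup_{\mathcal D}E\sup_{h\in\mathcal H}|R(h)-\hat R(h,S)|\ge1/4.$$

**Proof** Let $\mathcal X$ consist of the positive integers and a point $y_A$ for each finite set $A$ of them. Every odd integer is preferred to every even one. Let $i\succ y_A$ for $i\in A$, and $y_A\succ i$ for $i\notin A$.

Take $N$ even and $A\subseteq[N]$. Give $y_A$ mass $0.9$ and spread the rest uniformly over $[N]$. Then $R^*\le0.0025$. If $A_h=\{i\le N:h(i)>h(y_A)\}$, then $R(h)\ge0.045|A\triangle A_h|/N$. Hence some $h\in\mathcal H$ has $|A\triangle A_h|\le N/10$.

A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Thus the upper level sets of members of $\mathcal H$ have at least $2^{0.53N}$ traces on $[N]$. A set family shatters at least as many sets as it has members [Pajor, 1985]. At most $2N^M2^{N/2}$ subsets of $[N]$ have fewer than $M$ odd or fewer than $M$ even elements. Taking $N$ large, we find for each $M$ a shattered set of $M$ odd and $M$ even integers.

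Let $\mathcal D$ be uniform on this set. Given $S$, choose $h\in\mathcal H$ with an upper level set whose trace consists of the sampled odd and the unsampled even points. Then $\hat R(h,S)=0$, while $R(h)\ge(1-n/M)^2/4$ for $M\ge n$. Let $M\to\infty$. ∎

### 4.2 Describing a Random Density

Let $(\Omega,\nu)$ be a finite probability space with full support. Write $\langle f,g\rangle=\int fg\,d\nu$ and $\|f\|^2=\langle f,f\rangle$. Integrals in this subsection are against $\nu$. For a finite family of random variables $\zeta=(\zeta_i)$, put $[\![\zeta]\!]=(\operatorname{avg}_iE\zeta_i^2)^{1/2}$.

Plain sampling describes the moments of a bounded density to accuracy $2^{-s/2}$ with information of order $2^s$. Chaining these descriptions costs a constant per scale, and hence a logarithm in total. The next lemma makes the costs summable. Its fourth-moment bound will allow us to select among the moments afterwards.

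**Lemma 1** *Let $K=2^\ell$ with $\ell\ge1$. Let $w\le K$ be a random probability density on $\Omega$ with finitely many possible values. Let $(v_i)$ be a finite family of fixed functions such that $\int v_i^2(1+w)\le1$ always.*

*There are messages $Y_0,Y_1,\dots$, independent given $w$, with $\operatorname{MI}(w;Y_s)\le C\ell2^s$, and estimates $\hat Z_{s,i}$ computed from $Y_s$, such that*
$$|\langle v_i,w\rangle-\hat Z_{s,i}|\le2^{-s/2}(\rho_s\eta_{s,i}+\zeta_{s,i}).$$
*Here the constants $\rho_s\ge0$ and the random variables $\eta_{s,i},\zeta_{s,i}\ge0$ satisfy*
$$\sum_s\rho_s^2\le C\ell^2,\qquad \max_i\Big\|\sum_s\eta_{s,i}^2\Big\|_{L^4}\le C\ell\sqrt K,\qquad\sum_s[\![\zeta_s]\!]\le\frac{C\ell}K.$$

**Proof** *Step 1: a filtration.* Diagonalize the quadratic form $f\mapsto\operatorname{avg}_i\langle v_i,f\rangle^2$ in an orthonormal basis $(e_j)$, with eigenvalues $\lambda_1^2\ge\lambda_2^2\ge\cdots$. Set $\lambda_j=0$ for $j>|\Omega|$. Let $V_s=\operatorname{span}\{e_j:j\le2^s\}$ and $\alpha_s=2^{s/2}\lambda_{2^s}$. Since $\sum_j\lambda_j^2\le1$,
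$$\sum_s\alpha_s^2\le2,\qquad \operatorname{avg}_i\langle v_i,f\rangle^2\le2^{-s}\alpha_s^2\|f\|^2\quad\text{for }f\perp V_s.\tag{3}$$

Let $\beta_j^2=E\langle w,e_j\rangle^2$, so that $\sum_j\beta_j^2\le K$. Round the $j$-th coordinate of $w$ to a nearest multiple of $\beta_j/K^2$. Call the result $\tilde w$, and put $\xi=w-\tilde w$. Then
$$|\langle\xi,e_j\rangle|\le\beta_j/K^2,\qquad\|\xi\|^2\le K^{-3},\qquad E\|\tilde w\|^2\le4K.$$
Let $\mathcal F_s$ be generated by the first $2^s$ coordinates of $\tilde w$. Their joint entropy is at most $C\ell2^s$, and we include them in $Y_s$.

Write $w_s,\tilde w_s,\xi_s$ for conditional expectations given $\mathcal F_s$. Note that $\tilde w_t-\tilde w_s\perp V_s$ for $t\ge s$, and that $\tilde w_t=\tilde w$ for large $t$. Set $m=6\ell$, so that $2^{-m/2}=K^{-3}$.

*Step 2: a variance budget for each $v_i$.* Fix $v=v_i$. Let $\omega_s=1+w_s$, and let $P,P'$ be the orthogonal projections onto $V_s,V_{s+m}$ in $L^2(\omega_s\nu)$. Define the $\mathcal F_s$-measurable quantities
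$$a_s^2=\int(P'v-Pv)^2\omega_s,\qquad g_s=\begin{cases}P'v-Pv&\text{if }a_s^2\le K^{-1/2},\\ v&\text{otherwise.}\end{cases}$$
Let $A_s=\min_{f\in V_s}\int(v-f)^2\omega_s\in[0,1]$. Since $(\omega_s)$ is a martingale,
$$E[A_{s+m}\mid\mathcal F_s]\le\int(v-P'v)^2\omega_s=A_s-a_s^2.$$
It follows that $E[\sum_{k\ge0}a_{s+km}^2\mid\mathcal F_s]\le1$.

Put $X_s=\int g_s^2w_{s+m}$, which is $\mathcal F_{s+m}$-measurable. In both cases of the definition of $g_s$,
$$X_s\le\sqrt K,\qquad E[X_s\mid\mathcal F_s]\le\int g_s^2\omega_s\le\sqrt K\,a_s^2.$$
Therefore $E[\sum_{k\ge0}X_{s+km}\mid\mathcal F_{s+m}]\le2\sqrt K$.

Within one residue class modulo $m$, bound $(\sum X_s)^4$ by $24\sum_{s_1\le s_2\le s_3\le s_4}X_{s_1}X_{s_2}X_{s_3}X_{s_4}$. Summing out the largest index by conditioning, four times, bounds its expectation by $24(2\sqrt K)^4$. Adding the $m$ classes gives
$$\Big\|\sum_sX_s\Big\|_{L^4}\le5m\sqrt K,\qquad\sum_sE\|g_s\|^2\le m\sqrt K.\tag{4}$$

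*Step 3: the main term.* With $f_s=\tilde w_{s+m}-\tilde w_s$, we have the identity
$$\begin{aligned}\langle v,w\rangle={}&\langle v,\tilde w_s\rangle-\langle g_s,w_s\rangle+\langle g_s,w_{s+m}\rangle\\&+\langle v,\xi\rangle+\langle v,\tilde w-\tilde w_{s+m}\rangle+\langle v-g_s,f_s\rangle-\langle g_s,\xi_{s+m}-\xi_s\rangle.\end{aligned}\tag{5}$$
The first two terms are known from $\mathcal F_s$. For the third, set
$$\rho_s^2=2^{-s}+E\operatorname{KL}(w_{s+m}\|w_s),\qquad T_s=\lceil2^s/\rho_s^2\rceil.$$
The expected divergence equals $H_{s+m}-H_s$, where $H_s=E\int w_s\ln w_s$ is nondecreasing and lies in $[0,\ln K]$. Hence $\sum_s\rho_s^2\le2+m\ln K$.

Include $9T_s$ independent draws from $w_{s+m}\nu$ in $Y_s$. Comparing their law with draws from the known density $w_s$ shows that they add at most $9(2^s+\ln K)$ to the mutual information.

Split the draws into nine equal groups, and estimate $\langle g_s,w_{s+m}\rangle$ by the median of the nine averages of $g_s$. Let $\eta_{s,i}$ be $\sqrt{T_s}$ times the absolute error. The error is thus at most $2^{-s/2}\rho_s\eta_{s,i}$. The median can deviate only if five groups do, so Chebyshev's inequality gives
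$$\Pr\big[\eta_{s,i}>z\sqrt{X_s}\mid w\big]\le126z^{-10}.$$
Consequently $E[\eta_{s,i}^8\mid w]\le CX_s^4$. Minkowski's inequality, applied conditionally on $w$, and Eq. (4) give the claimed bound on $\sum_s\eta_{s,i}^2$.

*Step 4: the remainders.* Let $\zeta_{s,i}$ be $2^{s/2}$ times the total absolute error on the last four terms of Eq. (5). For each term we bound $\sum_s2^{s/2}[\![\text{error}]\!]$.

(a) For $\langle v,\xi\rangle$, include in $Y_s$ each coordinate $j\le2^s$ of $\xi$, rounded to a nearest multiple of $j2^{-s}\beta_j/K^2$. Estimate the other coordinates by zero. The entropy is at most $\sum_{j\le2^s}\ln(5\cdot2^s/j)\le C2^s$. With $B_t^2=\sum_{2^t\le j<2^{t+1}}\beta_j^2$, the sum is at most
$$K^{-2}\sum_t\lambda_{2^t}B_t\sum_s2^{s/2}\min\{1,2^{t+1-s}\}\le CK^{-2}\sum_t\alpha_tB_t\le CK^{-3/2}.$$

(b) Estimate $\langle v,\tilde w-\tilde w_{s+m}\rangle$ by zero. Let $b_t^2=E\|\tilde w_{t+1}-\tilde w_t\|^2$, so that $\sum_tb_t^2\le4K$. By Eq. (3), the sum is at most
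$$\sum_s\sum_{t\ge s+m}2^{(s-t)/2}\alpha_tb_t\le CK^{-5/2}.$$

(c) Estimate $\langle v-g_s,f_s\rangle$ by zero. It vanishes if $g_s=v$. Otherwise, since $f_s\perp V_s$, it equals
$$\langle v-P'v,f_s\rangle=\langle v,f_s'\rangle,\qquad\text{where } f_s'=\omega_s\cdot(\mathrm{Id}-P')(f_s/\omega_s).$$
The function $f_s'$ does not depend on $i$ and is orthogonal to $V_{s+m}$ in $L^2(\nu)$. As $1\le\omega_s\le2K$, we have $\|f_s'\|^2\le2K\|f_s\|^2$. Also $\sum_sE\|f_s\|^2\le4mK$. By Eq. (3) and Cauchy–Schwarz, the sum is at most $C\sqrt m\,K^{-2}$.

(d) Let $\delta_s^2=E\|\xi_{s+m}-\xi_s\|^2$, so that $\sum_s\delta_s^2\le mK^{-3}$. Include $\xi_{s+m}-\xi_s+2^{-s/2}\delta_sG_s$ in $Y_s$, where $G_s$ is an independent standard Gaussian vector in $L^2(\nu)$. Comparison with pure noise shows that this adds at most $2^s/2$ to the information. Pairing this vector with $g_s$ estimates the last inner product in Eq. (5) with error $2^{-s/2}\delta_s\langle g_s,G_s\rangle$. By Eq. (4) and Cauchy–Schwarz, the sum is at most $mK^{-5/4}$.

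These four bounds total at most $C\ell/K$. No part of $Y_s$ depends on $i$, and its total information is at most $C\ell2^s$. Using fresh randomness for each $s$ completes the proof. ∎

### 4.3 Maxima along Curves

**Theorem 1** *Let $(\Omega,\nu)$ be a finite probability space and $v_1,\dots,v_n:\Omega\to[-1,1]$. Let $\mathcal W$ consist of all sequences $W_1,\dots,W_q:\Omega\to[-1,1]$, of any finite length, with $\sum_a\|W_{a+1}-W_a\|_{L_1(\nu)}\le1$. Then*
$$E\sup_{W\in\mathcal W}\sum_{i=1}^n\sigma_i\max_a\langle v_i,W_a\rangle\le C\sqrt n.$$

For instance, take an $n\times N$ matrix with entries in $[-1,1]$, permute its columns, and record the largest prefix sum of each row, divided by $N$. The resulting class, indexed by all $N!$ permutations, has Rademacher average $O(n^{-1/2})$.

**Proof** We may assume that $\nu$ has full support. It suffices to bound the expectation when $W$ is an arbitrary function of $\sigma$.

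*Step 1: levels.* Interpolate linearly and reparametrize to obtain a curve $W(\theta)$, $\theta\in[0,1]$, that is 1-Lipschitz in $L_1(\nu)$. This preserves each maximum. Restrict $\theta$ to the multiples of $2^{-L}$ in $[0,1)$, which changes each maximum by at most $1/n$.

For $0\le k<2^\ell$, define
$$\Delta_{1,k}=W(k/2),\qquad\Delta_{\ell,k}=W(k2^{-\ell})-W(\lfloor k/2\rfloor2^{1-\ell})\quad(2\le\ell\le L).$$
With $K=2^\ell$, we have $|\Delta_{\ell,k}|\le2$ and $\|\Delta_{\ell,k}\|_{L_1}\le2/K$. Put $Z_{\ell,i,k}=\langle v_i,\Delta_{\ell,k}\rangle$. The maxima of interest are
$$u_i=\max_\theta\sum_{\ell=1}^LZ_{\ell,i,\lfloor2^\ell\theta\rfloor}.$$
Choose a maximizer $\theta_i$ as a function of $\sigma$, and let $\kappa_{\ell,i}=\lfloor2^\ell\theta_i\rfloor$.

*Step 2: messages.* For level $\ell$, form a space with points $(\omega,k,\pm)$ of mass $\nu(\omega)/(4K)$ and one further point of mass $1/2$. Let $w(\omega,k,\pm)$ be $K/2$ times the positive or negative part of $\Delta_{\ell,k}(\omega)$, respectively. These values account for mass at most $1/4$. Choose the value at the further point so that $w$ is a probability density. Then $w\le K$.

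Let $v'_{i,k}(\omega,k',\pm)=\pm\sqrt K\,v_i(\omega)I[k'=k]$, with value zero at the further point. In this space,
$$\int (v'_{i,k})^2(1+w)\le3/4,\qquad Z_{\ell,i,k}=8K^{-1/2}\langle v'_{i,k},w\rangle.$$
Lemma 1 provides messages $Y_s^\ell$, which we generate independently given $\sigma$.

Let $s_\ell=1+\lceil3\log_2\ell\rceil$, and let $\mathcal G_t$ be generated by all $Y_s^\ell$ with $s\le t-s_\ell$. Then $\mathcal G_0$ is trivial, and
$$\operatorname{MI}(\sigma;\mathcal G_t)\le C\sum_\ell\ell2^{t-s_\ell}\le C2^t.\tag{6}$$
At stage $t$, estimate $Z_{\ell,i,k}$ from $Y^\ell_{t-s_\ell}$, or by zero if $t<s_\ell$. Denote the absolute error by $\varepsilon_{t,\ell,i,k}$.

*Step 3: only the selected errors matter.* Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal G_t$. Use primes for quantities computed from $\sigma'$ and the same estimates. Evaluating both maxima at $\theta_i$ gives
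$$u_i-u_i'\le\sum_\ell\big(\varepsilon_{t,\ell,i,\kappa_{\ell,i}}+\varepsilon'_{t,\ell,i,\kappa_{\ell,i}}\big).$$
By symmetry, $E\operatorname{Var}(u_i\mid\mathcal G_t)=E(u_i-u_i')_+^2$. By conditional independence,
$$E\big(\varepsilon'_{t,\ell,i,\kappa_{\ell,i}}\big)^2=\sum_kE\big[\Pr[\kappa_{\ell,i}=k\mid\mathcal G_t]\,\varepsilon_{t,\ell,i,k}^2\big].$$
Define weights that do not depend on $t$:
$$p_{\ell,i,k}=\max\Big\{I[\kappa_{\ell,i}=k],\ \sup_t\Pr[\kappa_{\ell,i}=k\mid\mathcal G_t]\Big\}\le1.$$
Minkowski's inequality yields $\Gamma_t\le2\sum_\ell\Gamma_{t,\ell}$, where
$$\Gamma_t^2=\operatorname{avg}_iE\operatorname{Var}(u_i\mid\mathcal G_t),\qquad\Gamma_{t,\ell}^2=\operatorname{avg}_i\sum_kE[p_{\ell,i,k}\varepsilon_{t,\ell,i,k}^2].$$
Doob's maximal inequality gives
$$\sum_k\|p_{\ell,i,k}\|_{L^{4/3}}\le C\sum_k\Pr[\kappa_{\ell,i}=k]^{3/4}\le CK^{1/4}.\tag{7}$$

*Step 4: summation.* Insert the errors from Lemma 1. For the $\eta$ terms, apply Cauchy–Schwarz over $s$ and then Hölder's inequality with Eq. (7). For the $\zeta$ terms, use $p_{\ell,i,k}\le1$. This gives
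$$\begin{aligned}\sum_s2^{s/2}\Gamma_{s+s_\ell,\ell}
&\le\frac8{\sqrt K}\Big(\sum_s\rho_s^2\Big)^{1/2}\Big(\operatorname{avg}_i\sum_kE\Big[p_{\ell,i,k}\sum_s\eta_{s,i,k}^2\Big]\Big)^{1/2}+8\sum_s[\![\zeta_s]\!]\\
&\le\frac{C\ell}{\sqrt K}\big(K^{1/4}\,\ell\sqrt K\big)^{1/2}+\frac{C\ell}K\\
&\le C\ell^{3/2}K^{-1/8}.\end{aligned}$$
For $t<s_\ell$, the bound $|Z_{\ell,i,k}|\le2/K$ gives $\Gamma_{t,\ell}\le2K^{-1/2}$. Since $2^{s_\ell/2}\le2\ell^{3/2}$,
$$\sum_t2^{t/2}\Gamma_t\le C\sum_{\ell\ge1}\ell^32^{-\ell/8}\le C.$$

In particular $\Gamma_t\to0$. Hence $u-Eu$ is the $L^2$ sum of the increments $d_t=E[u\mid\mathcal G_{t+1}]-E[u\mid\mathcal G_t]$, and $E|d_t|^2\le n\Gamma_t^2$. Eqs. (2) and (6) now give
$$E[\sigma\cdot u]=\sum_tE[\sigma\cdot d_t]\le C\sqrt n\sum_t2^{t/2}\Gamma_t\le C\sqrt n.\qquad∎$$

## 5 Extension and Learnability

Section 5.1 defines an algorithm that extends an ordering of the sample. Section 5.2 bounds its risk, and Section 5.3 derives the optimal rate.

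### 5.1 The Extension Algorithm

We first extend the risk to distributions over scored instances $z=(x,a)$. Given $z_1,\dots,z_r$, replace the score of each repeated instance by the score of its first occurrence, and evaluate $\varphi$. Average the resulting function over the $r!$ orders of its arguments, and call the average $\Phi$. It is symmetric and still has the form $\Phi(x_1,\dots,x_r;\operatorname{pat}(a))$. Put $F(\mu)=\int\Phi\,d\mu^{r}$.

The inputs are a sample $S$, a scoring $\hat h$ of $S$, and an independent sample $S'=(x_1',\dots,x_n')$. Relabel the values of $\hat h$ as $1,\dots,q$, preserving their order. Let $\mu_0$ be the empirical distribution of the pairs $(x_i,\hat h(x_i))$. Then $F(\mu_0)=\hat R(\hat h,S)$.

The algorithm gradually replaces $\mu_0$ by greedily scored fresh instances. A penalty discourages the new scores from crowding into a few positions.

To define it, split $[n]$ into consecutive segments $J_1,\dots,J_q$, where $|J_b|$ is the number of sample points with score $b$. For $0\le\ell\le L$, let $\mathcal B_\ell$ be the partition of $[2^L]$ into $2^\ell$ equal intervals. Set $\chi_B(b)=|B\cap J_b|/|J_b|$. Writing $\mu(\chi_B)$ for the mean of $\chi_B$ under the score marginal of $\mu$, we have
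$$\sum_{B\in\mathcal B_\ell}\chi_B=1,\qquad\sum_{B\in\mathcal B_\ell}\mu_0(\chi_B)^2\le2^{1-\ell}.\tag{8}$$
The penalty and its derivative are
$$\Pi(\mu)=\frac1{L+1}\sum_{\ell}\sum_{B\in\mathcal B_\ell}\big((\mu-\mu_0)(\chi_B)\big)^2,\qquad
\pi_\mu(a)=\frac2{L+1}\sum_{\ell}\sum_{B\in\mathcal B_\ell}(\mu-\mu_0)(\chi_B)\,\chi_B(a).$$
Each $\chi_B$ is unimodal with values in $[0,1]$. Hence $|\pi_\mu|\le2$, and $\pi_\mu$ has total variation at most $8$. The *insertion cost* is the derivative of $F+\Pi$:
$$\Psi_\mu(x,a)=r\int\Phi\big((x,a),\cdot\big)\,d\mu^{r-1}+\pi_\mu(a).$$

**Algorithm 1**

1. For $t=1,\dots,n$, let $f_t(x)$ be the smallest minimizer of $\Psi_{\mu_{t-1}}(x,a)$ over $a\in[q]$. Put $z_t=(x_t',f_t(x_t'))$ and $\mu_t=\mu_{t-1}+(\delta_{z_t}-\mu_0)/n$.
2. Partition $\mathcal X\subseteq\mathbb R$ into cells: the distinct points of $S$, and the open intervals that remain. Draw an independent uniform index in $[n]$ for each cell.
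3. Output $h(x)=f_{T(x)}(x)$, where $T(x)$ is the index of the cell of $x$.

Each $\mu_t=(1-t/n)\mu_0+n^{-1}\sum_{s\le t}\delta_{z_s}$ is a probability measure. For fixed $r$, the algorithm uses polynomially many operations and evaluations of $\varphi$. Scoring a new $x$ requires $\varphi$ only on tuples formed from $x$ and sample points.

### 5.2 Risk of the Extension

In this subsection $\hat h$ is any measurable function of $S$.

**Lemma 2** $E[F(\mu_n)+\Pi(\mu_n)]\le E\hat R(\hat h,S)+C_r/\sqrt n$.

**Proof** Let $u_t(x)=\min_a\Psi_{\mu_{t-1}}(x,a)$. Taylor's formula gives
$$(F+\Pi)(\mu_t)-(F+\Pi)(\mu_{t-1})\le\frac1n\int\Psi_{\mu_{t-1}}\,d(\delta_{z_t}-\mu_0)+\frac{r^2+2}{n^2}.$$
The integral is at most $u_t(x_t')-n^{-1}\sum_iu_t(x_i)$, and $x_t'$ is independent of $u_t$. Since $\Pi(\mu_0)=0$, it suffices to prove
$$E\Big[\frac1n\sum_i\big(u_t(x_i'')-u_t(x_i)\big)\Big]\le\frac{C_r}{\sqrt n}\tag{9}$$
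for each $t$, where $S''=(x_i'')$ is a third independent sample.

List the three samples as $y_1,\dots,y_{3n}$. Let $\mathcal U$ consist of all functions
$$u(x)=\min_{a\in[q]}\Big[r\int\Phi((x,a),\cdot)\,d\mu^{r-1}+\pi(a)\Big],$$
with parameters as follows:

- $q\le n$;
- $\mu$ is induced by a distribution on pairs $(j,b)\in[3n]\times[q]$, representing $(y_j,b)$, that gives each index $j$ mass at most $1/n$;
- $|\pi|\le2$, and $\pi$ has total variation at most $8$.

This class contains $u_t$ and is unchanged by swapping $x_i$ with $x_i''$. By symmetrization, the left side of Eq. (9) is at most the sum of the expected Rademacher averages of $\mathcal U$ on $S$ and on $S''$.

To apply Theorem 1, let $\Omega=([3n]^{r-1}\times\mathcal T)\cup\{*\}$. Give $*$ mass $1/2$ and spread the rest uniformly. Define
$$v_x(\mathbf j,\tau)=-\Phi(x,y_{\mathbf j};\tau),\qquad v_x(*)=-1.$$
Let $W_a(*)=2\pi(a)$. Let $W_a(\mathbf j,\tau)$ be $r/\nu(\mathbf j,\tau)$ times the probability that $r-1$ draws from $\mu$ have indices $\mathbf j$ and scores $\mathbf b$ with $\operatorname{pat}(a,\mathbf b)=\tau$. Then
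$$-u(x)=\max_a\langle v_x,W_a\rangle,\qquad|W_a|\le2r3^{r-1}|\mathcal T|.$$
As $a$ increases, $\operatorname{pat}(a,\mathbf b)$ changes at most $2(r-1)$ times. Thus $(W_a)$ has $L_1$ length at most $4r(r-1)+8$. After rescaling, Theorem 1 bounds both Rademacher averages by $C_r/\sqrt n$. ∎

Let $\bar\mu$ be the law of $(x,f_T(x))$, where $x\sim\mathcal D$ and $T$ is independent and uniform on $[n]$. The next lemma shows that the penalty pays for passing from $\mu_n$ to $\bar\mu$.

**Lemma 3** $EF(\bar\mu)\le E[F(\mu_n)+\Pi(\mu_n)]+C_r/\sqrt n$.

**Proof** By the symmetry of $\Phi$,
$$F(\bar\mu)-F(\mu_n)=\sum_{k=0}^{r-1}\int\Phi\,d(\bar\mu-\mu_n)\,d\bar\mu^{k}\,d\mu_n^{r-1-k}.$$
For $g:\mathcal X\to[0,1]$, put
$$M(g)=\max_{a\in[q]}\Big|\int g(x)I[b\le a]\,d(\bar\mu-\mu_n)(x,b)\Big|.$$
Fix the last $r-1$ arguments $(\mathbf y,\mathbf b)$ of $\Phi$. Each set $\{a:\operatorname{pat}(a,\mathbf b)=\tau\}$ is an interval. So the integral over the first argument is at most $2\sum_\tau M(\Phi(\cdot,\mathbf y;\tau))$, which does not depend on $\mathbf b$.

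The instance marginals of $\bar\mu$ and $\mu_n$ are $\mathcal D$ and the empirical law of $S'$. It therefore suffices to bound $EM(g)$ for $g=\Phi(\cdot,\mathbf y;\tau)$, where each coordinate of $\mathbf y$ is either a fixed point or $x_j'$ for a fixed $j$. Let $A$ be the set of these indices $j$, and define
$$N_B=\frac1n\sum_{t\notin A}\Big(g(x_t')\chi_B(f_t(x_t'))-\int g\cdot(\chi_B\circ f_t)\,d\mathcal D\Big).$$
The initial segment $J_1\cup\dots\cup J_a$ is a disjoint union of at most one interval from each $\mathcal B_\ell$, and the corresponding $\chi_B(b)$ sum to $I[b\le a]$. Hence
$$M(g)\le\frac rn+\sum_{\ell=0}^L\max_{B\in\mathcal B_\ell}|N_B|.\tag{10}$$

Reveal $S$ and $(x_j')_{j\in A}$ first, and the other points of $S'$ in order. The summands of $N_B$ are then martingale differences. Including the factor $1/n$, their squares sum to at most $(\mu_n+\bar\mu)(\chi_B)/n$. Burkholder's inequality gives
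$$EN_B^4\le Cn^{-2}E\big((\mu_n+\bar\mu)(\chi_B)\big)^2.$$
Orthogonality of martingale differences in the original order gives
$$\sum_{B\in\mathcal B_\ell}E\big((\bar\mu-\mu_n)(\chi_B)\big)^2\le\frac1n\le2^{1-\ell}.$$

Let $p_\ell=\sum_{B\in\mathcal B_\ell}E((\mu_n-\mu_0)(\chi_B))^2$, whose average over $\ell$ is $p=E\Pi(\mu_n)$. Write $\mu_n+\bar\mu=2\mu_0+2(\mu_n-\mu_0)+(\bar\mu-\mu_n)$ and use Eq. (8) to obtain
$$\sum_{B\in\mathcal B_\ell}EN_B^4\le Cn^{-2}(2^{-\ell}+p_\ell).$$
By Eq. (10) and Jensen's inequality,
$$E[F(\bar\mu)-F(\mu_n)]\le\frac{C_r}{\sqrt n}\big(1+(L+1)p^{1/4}\big).$$
Finally, $zp^{1/4}\le p+z^{4/3}$ for $z\ge0$, and $((L+1)/\sqrt n)^{4/3}\le C/\sqrt n$. ∎

**Theorem 2** *For every ordinal cost of arity $r$, every distribution, and every measurable rule $S\mapsto\hat h$, the output of Algorithm 1 satisfies*
$$ER(h)\le E\hat R(\hat h,S)+C_r/\sqrt n.$$

**Proof** Draw $r$ test instances. Suppose that distinct instances among them lie in distinct cells. They then receive independent uniform indices, while equal instances receive the same index. By the first-occurrence rule, this is exactly the scoring that defines $F(\bar\mu)$.

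If two distinct test instances share a cell, they are adjacent when sorted together with $S$, with ties broken at random. By exchangeability, this has probability at most $2/(n+2)$. Thus $ER(h)\le EF(\bar\mu)+r^2/n$, and Lemmas 2 and 3 finish the proof. ∎

### 5.3 The Optimal Rate

A three-point problem supplies the lower bound.

**Example 2** *For the preference loss with $1\succ2\succ3\succ1$, every algorithm has worst-case expected excess risk $\Omega(n^{-1/2})$, and every estimator of $R^*$ has worst-case expected error $\Omega(n^{-1/2})$.*

**Proof** For $|\gamma|\le1/4$, let $\mathcal D_\gamma=(1/5,\,2(1+\gamma)/5,\,2(1-\gamma)/5)$. The three preferences have weights $2(1+\gamma)/25$, $4(1-\gamma^2)/25$ and $2(1-\gamma)/25$. Under any scoring their three losses sum to at least one, and any single preference can be made the only violation. Hence $R^*_\gamma=2(1-|\gamma|)/25$. Moreover, the excess risks of any $h$ under $\mathcal D_\gamma$ and $\mathcal D_{-\gamma}$ sum to at least $4|\gamma|/25$.

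Take $\gamma=1/(4\sqrt n)$. The divergences of $\mathcal D_\gamma$ from $\mathcal D_{-\gamma}$ and from $\mathcal D_0$ are at most $2\gamma^2$. By Pinsker's inequality, the corresponding sample laws are within $1/4$ in total variation. Le Cam's two-point argument, applied to $(\gamma,-\gamma)$ for learning and to $(\gamma,0)$ for estimation, proves both claims. ∎

We can now state the main result.

**Theorem 3** *For every ordinal cost of arity $r$, there is a randomized algorithm $\mathscr A$ such that, under every distribution and for every $n$,*
$$ER(\mathscr A_S)-R^*\le\frac{C_r}{\sqrt n}\qquad\text{and}\qquad E|\hat R^*(S)-R^*|\le\frac{C_r}{\sqrt n},$$
*where $R^*$ is the optimum over all measurable scoring functions. For each $r\ge2$, both rates are optimal in the worst case over costs and distributions.*

**Proof** At most a fraction $r^2/n$ of index tuples contain a repetition. So $E\hat R(h,S)\le R(h)+r^2/n$ for each fixed $h$, and therefore $E\hat R^*(S)\le R^*+r^2/n$.

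Apply Theorem 2 to an empirical minimizer, chosen measurably among the finitely many orderings of $S$. This gives
$$R^*\le ER(h)\le E\hat R^*(S)+C_r/\sqrt n\le R^*+C_r/\sqrt n.$$
Splitting the available sample into two halves gives the first bound. The same inequalities give $|E\hat R^*(S)-R^*|\le C_r/\sqrt n$. Replacing one sample point changes $\hat R^*(S)$ by at most $r/n$, so its variance is at most $r^2/n$ by the Efron–Stein inequality. This proves the second bound.

Optimality follows from Example 2, with any additional arguments of the cost ignored. ∎

**Corollary 1** *Given ordinal constraints of fixed arity $r$ on $N$ items, with cost in $[0,1]$ per tuple, $O_r(\epsilon^{-2})$ independent uniform items suffice to estimate the optimal total cost within $\epsilon N^r$, with probability $2/3$. For feedback arc set and sufficiently large $N$, an estimator that sees only the sampled subgraph needs $\Omega(\epsilon^{-2})$ vertices.*

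**Proof** For the upper bound, apply Theorem 3 and Markov's inequality with $\mathcal D$ uniform. For the lower bound, replace the points of Example 2 by large, randomly labeled groups of vertices in the same proportions. Averaging over the triangles with one vertex in each group shows that the normalized optimum is unchanged. The effects of rounding the group sizes and of repeated vertices vanish as $N\to\infty$. ∎

**Corollary 2** *Let $\mathcal D_+$ and $\mathcal D_-$ live on known disjoint Borel sets, and let the bipartite cost $c(h,x^+,x^-)$ be ordinal. From samples of sizes $n_+$ and $n_-$, a randomized algorithm learns the class of all measurable scoring functions at rate $C\sqrt{1/n_++1/n_-}$.*

**Proof** Take $\mathcal D=(\mathcal D_++\mathcal D_-)/2$, and give cost zero to pairs not of type $(+,-)$. This divides every risk by four. Fair coin flips turn the two samples into $\min\{n_+,n_-\}$ independent draws from $\mathcal D$, and Theorem 3 applies. ∎

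## 6 Conclusion and Future Work

For known bounded ordinal costs of fixed arity, ranking is learnable at the optimal rate $n^{-1/2}$ with no restriction on the scoring function. Learnability without uniform convergence, which Gao and Zhou [2013] exhibited by a degenerate example, thus occurs already for disagreement with a preference relation.

The result relies on the cost being computable from the instances and the order of their scores. It does not cover the AUC with hidden labels, where the class of all functions on an infinite domain is not learnable.

Three questions remain. First, our constant $C_r$ grows faster than exponentially, and we do not know whether the rate $\mathrm{poly}(r)/\sqrt n$ is attainable. Second, it would be useful to know which costs that depend on the numerical scores admit the same rate. Third, the extension is efficient, but optimally ordering the sample is NP-hard in general. Theorem 2 accepts approximate orderings, so one can ask which costs allow the optimal rate in polynomial time.

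## References

[Agarwal and Niyogi, 2009] S. Agarwal and P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. *JMLR*, 10:441–474, 2009.

[Agarwal and Roth, 2005] S. Agarwal and D. Roth. Learnability of bipartite ranking functions. In *COLT*, 2005.

[Alon *et al.*, 2003] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 67(2), 2003.

[Arora *et al.*, 2002] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92, 2002.

[Asadi *et al.*, 2018] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

[Barak *et al.*, 2011] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

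[Bei and Wu, 2026] X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[Bender and Krauthgamer, 2026] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[Clémençon *et al.*, 2008] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[Cohen *et al.*, 1999] W. Cohen, R. Schapire, and Y. Singer. Learning to order things. *JAIR*, 10:243–270, 1999.

[Coregliano and Malliaris, 2024] L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

[Foster and Rakhlin, 2019] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint, 2019.

[Frieze and Kannan, 1999] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

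[Gao and Zhou, 2013] W. Gao and Z.-H. Zhou. Uniform convergence, stability and learnability for ranking problems. In *IJCAI*, 2013.

[Goldreich *et al.*, 1998] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 45(4), 1998.

[He, 2026] S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[Holzman *et al.*, 2026] R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

[Kenyon-Mathieu and Schudy, 2007] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

[Mathieu and Schudy, 2008] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. In *SODA*, 2008.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

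[Pajor, 1985] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[Rudelson and Vershynin, 2007] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *JACM*, 54(4), 2007.

[Shalev-Shwartz *et al.*, 2010] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11:2635–2670, 2010.

[Talagrand, 2014] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[van Handel, 2018] R. van Handel. Chaining, interpolation, and convexity. *Journal of the European Mathematical Society*, 20, 2018.
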